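# Sublinear Error Accumulation in the Reduction of Interconnected Subsystem Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the errors made in reducing the $k$ subsystems of a stable linear interconnection do not have to add up. For a threshold $\eta$ that satisfies a small-gain condition, we construct stable reduced subsystems of total order at most $200\sum_{j,i}\min\{1,\sigma_i^j/\eta\}$, where $\sigma_i^j$ are the Hankel singular values of the subsystems. The reduced interconnection is stable. For bounded port dimensions and up to logarithmic factors, each subsystem has $\mathcal H_\infty$-error $O(\eta)$ and the interconnection has error $O(k^{1/3}\eta)$. The last constant and the small-gain condition depend on Hankel nuclear norms of the nominal closed-loop maps, which measure how well the environments of the subsystems can be abstracted. On graphs of polynomial growth, with uniformly bounded components and closed-loop gain, $k^{1/3}$ improves to a power of $\log k$. In contrast, we give an example on which every method based on separate subsystem error budgets loses a factor $k$. Two further examples show that accumulation like $\sqrt k$ or $k$ is unavoidable when parts of the environments have no low-order abstraction.

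## 1. Introduction

Models of machines, power grids and other large systems are assembled from subsystem models. They are usually reduced one subsystem at a time, so that the assembly remains recognizable. The user then needs to know how far the subsystems can be reduced before the assembled model becomes inaccurate or unstable.

Existing a priori answers are of two kinds. The first bounds the error of the interconnection by the errors of separately reduced subsystems [2, 3], or divides a system-level tolerance into one budget per subsystem [4, 5]. The second truncates block-diagonal generalized Gramians, when these exist, and bounds the error by twice the sum of all discarded singular values [6]. Truncation based on the ordinary closed-loop Gramians [6, 7] has no general guarantee. A survey is given in [8].

Poort, Besselink, Fey and van de Wouw [1] combine budgets with knowledge of the interconnection. They reduce each subsystem while it is connected to a low-order *abstraction* of its environment, and they certify all $k$ reductions jointly. They also suggest iterating, with earlier reduced models serving as abstractions.

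All of these guarantees allow the subsystem errors to align. If the subsystems are equally influential, each one receives a fraction $1/k$ of the tolerance. We ask whether this loss is inherent in preserving the structure, and whether knowledge of the environments can remove it.

Our first contribution is an a priori bound in which the errors accumulate sublinearly (Theorems 1 and 2). Its threshold $\eta$ must satisfy a small-gain condition, and its constants are Hankel nuclear norms of closed-loop maps. Up to logarithms and port dimensions, the factor $k$ becomes $k^{1/3}$. For local networks with uniformly bounded data, it becomes a power of $\log k$ (Theorem 3). The error is then essentially that of discarding one state of one subsystem. We know of no earlier a priori bound that exploits cancellation between the reduction errors of different subsystems.

Our second contribution is a set of lower bounds (Theorem 4). Separate budgets can cost a factor $k$ in error or in total order, up to logarithms, however they are chosen. If only the feedback that the environments provide can be abstracted, the worst-case accumulation is $\sqrt k$, again up to logarithms. If that feedback cannot be abstracted, accumulation can be linear for every choice of locally accurate reduced subsystems. We do not determine whether the exponent $1/3$ is sharp.

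The proof uses several known ideas. The decomposition of a transfer function into first-order terms is due to Coifman and Rochberg [9], with constants from Bonsall and Walsh [10]; it was used for identification in [11]. We select such terms by Banaszczyk's vector balancing [12], in the form given by the Gram–Schmidt walk [13]. Making the closed-loop effect of a local change unbiased is the idea of the coherent potential approximation [14]. It is also used in the martingale sparsifier of Li and Schild [15] for static resistor networks. Siami and Motee [16] sparsify the coupling graph of a consensus network, whereas we keep the coupling fixed. For a single scalar system, related bounds without logarithms follow from Pekarskii's work [17].

Section 2 formulates the problem. The reduction algorithm is given in Section 3 and analysed in Section 4. Section 5 derives the dependence on $k$, Section 6 gives the lower bounds, and Section 7 concludes.

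*Notation.* $\mathcal{RH}_\infty$ denotes the proper, stable, real rational transfer matrices, and *order* means McMillan degree. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Hankel singular values of $G$ are $\sigma_1(G)\ge\sigma_2(G)\ge\dots$, and their sum is $\tau(G)$. We write $\dot G(\omega)=\frac{d}{d\omega}G(i\omega)$ and $\operatorname{var}(G)=\int_{\mathbb R}\|\dot G\|_F\,d\omega$. The letter $C$ denotes absolute constants, which may change from line to line. A real random variable $Y$ is *$\rho$-subgaussian* if $\mathbb Ee^{xY}\le e^{x^2\rho^2/2}$ for all real $x$. It then has mean zero, and $\mathbb P(Y>y\rho)\le e^{-y^2/2}$ for $y>0$.

## 2. Problem setting

### 2.1. Interconnected systems

Let $\Sigma_B=\operatorname{diag}(\Sigma^1,\dots,\Sigma^k)$ collect the subsystems and let $S$ describe their interconnection. The interconnected system is
$$\mathcal F_l(S,\Sigma_B)=S_{11}+S_{12}\Sigma_B(I-S_{22}\Sigma_B)^{-1}S_{21}.$$
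Let $m$ bound the numbers of inputs and of outputs of each subsystem and of the interconnected system.

**Assumption 1.** $S$, $\Sigma_B$ and $(I-S_{22}\Sigma_B)^{-1}$ belong to $\mathcal{RH}_\infty$.

The effect of subsystem errors is governed by the closed-loop maps
$$L=S_{12}(I-\Sigma_BS_{22})^{-1},\qquad R=(I-S_{22}\Sigma_B)^{-1}S_{21},\qquad M=(I-S_{22}\Sigma_B)^{-1}S_{22}.\tag{1}$$
Their blocks, indexed by subsystems, are $L_j$, $R_j$ and $M_{ij}$. If $E^j$ is the environment of $\Sigma^j$ as defined in [1], then
$$L_j=E^j_{12}(I-\Sigma^jE^j_{22})^{-1},\quad R_j=(I-E^j_{22}\Sigma^j)^{-1}E^j_{21},\quad M_{jj}=(I-E^j_{22}\Sigma^j)^{-1}E^j_{22}.$$
Thus $L_j$ and $R_j$ describe transmission through the environment, and $M_{jj}$ describes its feedback.

### 2.2. Measuring the environments

We use the norm $\|G\|_*=\|G\|_\infty+\tau(G)$. A model of order $n$ has $\|G\|_*\le(n+1)\|G\|_\infty$. A model of any order with moderate $\|G\|_*$ has a low-order abstraction, as Lemma 1 will show.

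On the decomposition of $L_2(\mathbb R)$ into past and future, $G$ acts as
$$\begin{bmatrix}T_G^-&0\\H_G&T_G^+\end{bmatrix},\qquad \|T_G^\pm\|\le\|G\|_\infty,\tag{2}$$
where $H_G$ is the Hankel operator. Hence $\tau(FG)\le\tau(F)\|G\|_\infty+\|F\|_\infty\tau(G)$, and $\|\cdot\|_*$ is submultiplicative.

**Definition 1.** Fix positive numbers $a_0\le a$, $b_0\le b$ and $\mu$ such that, for all $j$,
$$\|L_j\|_\infty\le a_0,\quad\|L_j\|_*\le a,\qquad\|R_j\|_\infty\le b_0,\quad\|R_j\|_*\le b,$$
and such that all row and column sums of $\mathsf M=[\|M_{ij}\|_*]$ are at most $\mu$. Put $K=\sum_{n\ge1}(\mathsf M/2\mu)^n$. Its row and column sums are at most $1$. A partition of $\{1,\dots,k\}$ into $\chi$ classes $J$ has *crosstalk*
$$\kappa=\sum_J\ \sum_{i,j\in J,\ i\ne j}K_{ij}.$$

Such numbers exist for every interconnection satisfying Assumption 1.

### 2.3. Modular specifications

Given reduced subsystems $\hat\Sigma^j\in\mathcal{RH}_\infty$ of orders $r_j$, let $\hat\Sigma_B=\operatorname{diag}(\hat\Sigma^j)$ and
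$$\Lambda_C=\mathcal F_l(S,\hat\Sigma_B)-\mathcal F_l(S,\Sigma_B).$$

**Definition 2.** A *modular specification* for a tolerance $\gamma$ consists of sets $\mathbb S^j\ni\Sigma^j$ such that every choice $\hat\Sigma^j\in\mathbb S^j$ gives a stable interconnection with $\|\Lambda_C\|_\infty\le\gamma$.

The budgets in [1–5] have this form. In [1], once the abstractions are fixed, $\mathbb S^j$ is the set of models whose reduction error meets the $j$-th budget. Definition 2 allows arbitrary weights and scalings.

### 2.4. Problem statement

For a threshold $\eta>0$, define the *effective orders*
$$\nu_j=\sum_i\min\{1,\sigma_i(\Sigma^j)/\eta\},\qquad N=\sum_j\nu_j.$$
If the Hankel singular values decay geometrically, or like $i^{-p}$ with $p>1$, then $\nu_j$ is comparable to the number of them above $\eta$, provided there is at least one. Put
$$\ell=m+\log\Big(k+N+\frac a{a_0}+\frac b{b_0}\Big),\qquad\theta=\ell^{3/2}\eta,\qquad\delta=\theta+\eta\max_j\nu_j.\tag{3}$$

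Discarding one state at the threshold affects the interconnection by roughly $a_0b_0\eta$. Adding this over all subsystems gives $ka_0b_0\eta$. We seek reduced subsystems of total order $O(N)$ that preserve stability, are each accurate to $O(\theta)$, and make $\Lambda_C$ much smaller than this sum.

## 3. Coordinated abstracted reduction

We write the part of each subsystem below the threshold as a sum of many small second-order terms. We then retain a few of these terms with enlarged coefficients, choosing them jointly so that the closed-loop errors cancel.

### 3.1. Abstraction by atoms

An *atom* is a transfer matrix
$$\phi(s)=\frac{\operatorname{Re}\lambda}2\Big(\frac Z{s+\bar\lambda}+\frac{\bar Z}{s+\lambda}\Big),\qquad\operatorname{Re}\lambda>0,\quad\operatorname{rank}Z\le1,\quad\|Z\|\le1.$$
It is real, stable, strictly proper and of order at most two. It satisfies $\|\phi\|_\infty\le1$, $\|\phi\|_*\le3$ and $\operatorname{var}(\phi)\le\pi$.

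**Lemma 1.** *Let $G\in\mathcal{RH}_\infty$ be strictly proper and let $u=6\tau(G)$. Then $\|G\|_\infty\le u$ and $\operatorname{var}(G)\le\pi u$. For every $\varepsilon>0$ there are $n=\lceil(4\pi u/\varepsilon)^2\rceil$ atoms such that*
$$U=\frac un\sum_{l=1}^n\phi_l\quad\text{satisfies}\quad\|U-G\|_\infty\le\varepsilon.$$

We write $U=\operatorname{Abs}(G,\varepsilon)$ and call $u$ the *mass* of $U$. Note that $u/n\le\varepsilon$ and $\|U\|_*\le3u$. For $G=0$ the sum is empty.

*Proof.* Write $\lambda=x+iy$. Cauchy's formula in $y$, followed by integration by parts in $x$, gives for $\operatorname{Re}s\ge0$
$$\frac2\pi\iint_{x>0}G''(\lambda)\frac x{s+\bar\lambda}\,dy\,dx=4\int_0^\infty xG''(s+2x)\,dx=G(s).\tag{4}$$
The singular value decomposition of the Hankel operator expresses the impulse response as $g(t+t')=\sum_i\sigma_if_i(t)\tilde f_i(t')^\top$, with unit vectors $f_i,\tilde f_i\in L_2(0,\infty)$. Multiply by $\sqrt{tt'}\,e^{-\lambda(t+t')}$ and integrate. Since $\int_0^v\sqrt{t(v-t)}\,dt=\pi v^2/8$, we obtain
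$$G''(\lambda)=\frac8\pi\sum_i\sigma_iF_i(\lambda)\tilde F_i(\lambda)^\top,\qquad F_i(\lambda)=\int_0^\infty\sqrt t\,f_i(t)e^{-\lambda t}\,dt,$$
with $\tilde F_i$ defined likewise. Plancherel's theorem gives $\iint\|F_i\|^2=\iint\|\tilde F_i\|^2=\pi$.

By Cauchy–Schwarz, (4) is therefore a superposition of terms $xZ/(s+\bar\lambda)$, with $Z$ of rank one and norm one, of total weight at most $16\tau(G)/\pi\le u$. Average this with the identity $G(s)=\overline{G(\bar s)}$, and assign the remaining weight to the zero atom. This gives $G=u\,\mathbb E\phi$ for a random atom $\phi$, and the first two bounds follow.

Take independent copies $\phi_1,\dots,\phi_n$ and independent random signs $\epsilon_l$. Symmetrization gives
$$\mathbb E\|U-G\|_\infty\le\frac{2u}n\,\mathbb E\Big\|\sum_l\epsilon_l\phi_l\Big\|_\infty.$$
Each function $\phi_l(i\omega)=\int_{-\infty}^\omega\dot\phi_l$ is an average of step functions $Z_l\mathbf 1[\omega\ge\omega_l]$ with $\|Z_l\|_F\le\pi$. By Jensen's inequality, it suffices to bound the last expectation for such step functions. After sorting the $\omega_l$, the supremum over $\omega$ is a maximum of partial sums. Doob's $L_2$ inequality bounds its expectation by $2\pi\sqrt n$. Hence $\mathbb E\|U-G\|_\infty\le4\pi u/\sqrt n\le\varepsilon$. ∎

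### 3.2. Balanced selection of atoms

We use the following form of [13, Theorem 1.3 in the arXiv version]. *For Euclidean vectors $v_l$ of norm at most one and numbers $\bar\xi_l\in[0,1]$, there are random $\xi_l\in\{0,1\}$ such that*
$$\mathbb E\exp\Big\langle y,\sum_l(\xi_l-\bar\xi_l)v_l\Big\rangle\le\exp(5\|y\|^2)\quad\text{for all }y.\tag{5}$$
The bound does not depend on the number of vectors.

Given a finite set $\Omega$ of frequencies, a *test* of $G$ is a number $\operatorname{Re}\big(v^HG(i\omega)v'\big)$ with $\omega\in\Omega$ and unit vectors $v,v'$. If $G$ has dimensions at most $m$, then by the usual $\frac14$-net argument
$$\max_{\omega\in\Omega}\|G(i\omega)\|\ \text{ is at most twice the largest of }9^{4m}|\Omega|\text{ fixed tests.}\tag{6}$$

**Lemma 2.** *Let $|\Omega|\le2^{h-1}$ for an integer $h\ge1$. For $j\in J$, let $\|A_j\|_*\le2a$ and $\|B_j\|_*\le2b$, let $\phi_{jl}$ be finitely many atoms, and let $\bar\xi_{jl}\in[0,1]$. There are random $\xi_{jl}\in\{0,1\}$ such that, with $\psi_j=\sum_l(\xi_{jl}-\bar\xi_{jl})\phi_{jl}$:*

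1. *each $\sum_l(\xi_{jl}-\bar\xi_{jl})$ is $C$-subgaussian;*
2. *each test of each $\psi_j$ is $Ch$-subgaussian;*
3. *each test of $\sum_{j\in J}A_j\psi_jB_j$ is $Chab$-subgaussian.*

*Proof.* Enlarge $\Omega$ to points $\omega_1<\dots<\omega_{2^{h-1}}$ and put $\omega_0=-\infty$. For strictly proper $G$, let $\Phi(G)$ list the increments $G(i\omega_{p'})-G(i\omega_p)$ over all dyadic index intervals $(p,p']$. Regard $\Phi(G)$ as a real Euclidean vector.

There are $h$ dyadic levels, and the intervals on one level are disjoint. Thus $\|\Phi(G)\|\le\sqrt h\operatorname{var}(G)$. Every value $G(i\omega_p)$ is a sum of at most $h$ distinct increments. Thus every test has the form $\langle y,\Phi(G)\rangle$ with $\|y\|\le\sqrt h$.

By Lemma 1 and submultiplicativity, $\operatorname{var}(A_j\phi_{jl}B_j)\le Cab$. Let $\mathbf e_j$ be the $j$-th unit vector. The vectors
$$\Big(\sqrt h\,\mathbf e_j,\ \ \mathbf e_j\otimes\Phi(\phi_{jl}),\ \ \frac{\Phi(A_j\phi_{jl}B_j)}{ab}\Big)$$
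have norm at most $C\sqrt h$. Rescale them and apply (5). Their three components give the three claims. ∎

### 3.3. The algorithm

The algorithm maintains an abstraction $\hat\Sigma^j+U_j$ of each subsystem. Here $\hat\Sigma^j$ is the part retained so far, and $U_j=\frac{u_j}{n_j}\sum_l\phi_{jl}$ is still pending. Let
$$D_j=\hat\Sigma^j+U_j-\Sigma^j,\qquad D=\operatorname{diag}(D_j).$$
We write $L^D,R^D,M^D$ for the maps (1) with $\Sigma_B$ replaced by $\Sigma_B+D$. We also put $\eta_q=2^{-q}\eta$, $\theta_q=2^{-q}\theta$ and $\delta_q=2^{-q}\delta$.

**Algorithm 1.** *Coordinated abstracted reduction*

**Input:** $S$, the subsystems $\Sigma^j$, the constants of Definition 1, a threshold $\eta$ and a partition.

**Output:** Reduced subsystems $\hat\Sigma^j$.

1. **Initial abstraction.** Let $\hat\Sigma^j$ be an optimal Hankel-norm approximation of $\Sigma^j$, with the same feedthrough, of order $\#\{i:\sigma_i(\Sigma^j)>\eta\}$. Set $U_j=\operatorname{Abs}(\Sigma^j-\hat\Sigma^j,\eta/k)$.

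2. **Sweeps.** For $q=0,1,\dots$, as long as $12N>4^q$, do the following.

   (a) **Grid.** Choose a smallest nonempty set $\Omega$ that cuts $\mathbb R$ into intervals, on each of which the integral of
   $$\sum_j\Big(\frac{\|\dot L^D_j\|_F}{a_0}+\frac{\|\dot R^D_j\|_F}{b_0}\Big)+\sum_{i,j}\frac{\|\dot M^D_{ij}\|_F}\mu+\sum_{j,l}\|\dot\phi_{jl}\|_F\tag{7}$$
   is at most $1/k$. Keep $\Omega$ fixed during the sweep, and perform (b) and (c) for each class $J$ in turn.

   (b) **Selection.** Apply Lemma 2 with the current $A_j=L_j^D$ and $B_j=R_j^D$, and with $\bar\xi_{jl}=u_j/(n_j\eta_q)$. For $j\in J$, put
   $$P_j=\eta_q\sum_l\xi_{jl}\phi_{jl},\qquad t_j=P_j-U_j,\qquad X_j^\circ=t_j(I+M_{jj}^Dt_j)^{-1}.$$

   (c) **Feedback correction.** For all $j\in J$, add $P_j$ to $\hat\Sigma^j$ and replace $U_j$ by
   $$U_j'=\operatorname{Abs}(X_j^\circ-t_j,\ \eta_{q+1}/k).$$

   If a sweep is not well defined or violates a conclusion of Lemma 4 below, repeat it from the same starting point.

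3. **Connection.** Discard the $U_j$ and form $\mathcal F_l(S,\hat\Sigma_B)$.

**Remark 1.** The perturbation $t_j$ has mean zero, but the feedback of the environment would turn it into a biased closed-loop error. The perturbation $X_j^\circ$ is chosen so that its closed-loop effect, taken alone, is exactly $L_j^Dt_jR_j^D$. The difference $X_j^\circ-t_j$ is quadratically small and is left to the next sweep.

## 4. Error analysis

### 4.1. Error relations

Let $\mathcal T(D)=\mathcal F_l(S,\Sigma_B+D)$. Call a block-diagonal $D\in\mathcal{RH}_\infty$ *admissible* if $\|D_j\|_*\le1/(2\mu)$ for all $j$.

**Lemma 3.** *For admissible $D$, the interconnection $\mathcal T(D)$ is well-posed and internally stable, and*
$$\|M_{ij}^D\|_*\le2\mu K_{ij},\quad\|L_j^D\|_*\le2a,\quad\|R_j^D\|_*\le2b,\quad\|L_j^D\|_\infty\le2a_0,\quad\|R_j^D\|_\infty\le2b_0.$$
*If $D+X$ is also admissible, then $M^{D+X}=(I-M^DX)^{-1}M^D$ and*
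$$\mathcal T(D+X)-\mathcal T(D)=L^DX(I-M^DX)^{-1}R^D=L^DXR^{D+X}.\tag{8}$$
*In particular,*
$$\|\mathcal T(D+X)-\mathcal T(D)\|_\infty\le4a_0b_0\sum_j\|X_j\|_\infty.\tag{9}$$

*Proof.* The Schur test gives $\|M\|_\infty\le\mu$, so $\|MD\|_\infty\le\frac12$. Well-posedness and stability follow from
$$I-S_{22}(\Sigma_B+D)=(I-S_{22}\Sigma_B)(I-MD).\tag{10}$$
Moreover, $M^D=\sum_{n\ge0}(MD)^nM$. Estimating this series block by block gives the bound on $M^D_{ij}$. The other four bounds follow from $L^D=L+LDM^D$, from $R^D=R+M^DDR$, and from the row and column sums of $K$.

The formula for $M^{D+X}$ follows from (10) applied at $\Sigma_B+D$. So does (8), on using
$$\Sigma'(I-S_{22}\Sigma')^{-1}-\Sigma(I-S_{22}\Sigma)^{-1}=(I-\Sigma S_{22})^{-1}(\Sigma'-\Sigma)(I-S_{22}\Sigma')^{-1}.$$
Finally, (9) follows from the last expression in (8). ∎

### 4.2. Analysis of one sweep

From now on we assume $\mu\delta\le c$, where $c\le1$ is a small absolute constant. It is chosen last, and no constant $C$ depends on it. Let $\Gamma=ab\sqrt\chi$. For the partition into singletons, let $\Gamma=a_0b_0\sqrt k$ instead.

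**Lemma 4.** *Suppose that at the start of sweep $q$ we have $u_j\le12\delta_q$ and $\|D_j\|_*\le1/(4\mu)$ for all $j$. With probability at least $\frac12$, the sweep is well defined and has the following properties.*

1. *At most $4\sum_ju_j/\eta_q$ atoms are retained.*
2. *The new masses satisfy $u_j'\le12\delta_{q+1}$ and $\sum_ju_j'\le\frac14\sum_ju_j$.*
3. *Each $D_j$ changes by some $X_j$ with $\|X_j\|_*\le C\delta_q$ and $\|X_j\|_\infty\le C\theta_q$.*
4. *The change $\Xi$ in $\mathcal T(D)$ satisfies $\|\Xi\|_\infty\le C\theta_q(\Gamma+a_0b_0\mu\theta\kappa)$.*

*Proof.* **Step 1: size of the grid.** Each $U_j$ was produced by $\operatorname{Abs}(\cdot,\eta_q/k)$. Hence $\bar\xi_{jl}\le1$ and
$$n_j\le\big\lceil(48\pi k\delta/\eta)^2\big\rceil\le e^{C\ell}.$$
By Lemmas 1 and 3 and the definition of $\ell$, the integral of (7) over $\mathbb R$ is at most $e^{C\ell}$. Thus $|\Omega|\le e^{C\ell}$, and Lemma 2 applies with $h\le C\ell$.

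**Step 2: local estimates.** Let $s_j=\sum_l\xi_{jl}$. Call a class *good* if all its members satisfy
$$s_j\le u_j/\eta_q+C_1\sqrt\ell,\qquad\max_{\omega\in\Omega}\|t_j(i\omega)\|\le C_1\theta_q,\tag{11}$$
where $C_1$ is a large absolute constant. For the analysis, abort the sweep after the selection in the first class that is not good.

Consider a good class, reached with $D$ admissible. By (7), $t_j$ varies by at most $\eta_q/k$ on each grid interval. Therefore
$$\|t_j\|_\infty\le C\theta_q,\qquad\|t_j\|_*\le3(\eta_qs_j+u_j)\le C\delta_q.$$
For small $c$ we have $\|M_{jj}^Dt_j\|_*\le\frac12$. So $X_j^\circ$ is stable, and its two norms are at most twice those of $t_j$. The difference $X_j^\circ-t_j=-X_j^\circ M_{jj}^Dt_j$ is strictly proper, and
$$u_j'=6\tau(X_j^\circ-t_j)\le C\mu\|t_j\|_*^2\le Cc\,(\eta_qs_j+u_j).\tag{12}$$
In particular, $u_j'\le12\delta_{q+1}$ for small $c$. The change in $D_j$ is
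$$X_j=t_j+U_j'=X_j^\circ+e_j,\qquad\|e_j\|_\infty\le\eta_q/k.$$
This gives property 3. For small $c$, $D$ stays admissible when the $X_j$ or the $X_j^\circ$ are added. By induction over the classes, these estimates hold until the sweep ends or is aborted.

**Step 3: probabilities.** Put $Y_J=\sum_{j\in J}L_j^Dt_jR_j^D$, using the value of $D$ when $J$ is reached. For classes that are never reached, put $Y_J=0$ and $s_j=0$.

Since $t_j=\eta_q\psi_j$, Lemma 2 applies conditionally on the earlier classes. Together with (6) and a union bound over $e^{C\ell}$ events, it shows that an abort has probability at most $\frac18$ when $C_1$ is large.

Next, $\mathbb E\sum_js_j\le\sum_ju_j/\eta_q$. By Markov's inequality, property 1 fails with probability at most $\frac14$. When it holds and there is no abort, summing (12) completes property 2 for small $c$.

Conditionally on the earlier classes, each test of $Y_J$ is $C\ell ab\eta_q$-subgaussian. If $J=\{j\}$, a test of $Y_J$ is a test of $t_j$ multiplied by a factor at most $4a_0b_0$. In that case it is $C\ell a_0b_0\eta_q$-subgaussian.

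The grid was fixed before the sweep, so we can iterate conditional expectations. Each test of $\sum_JY_J$ is therefore $C\ell\Gamma\eta_q$-subgaussian. By (6), except with probability $\frac18$,
$$\max_{\omega\in\Omega}\Big\|\sum_JY_J(i\omega)\Big\|\le C\Gamma\theta_q.\tag{13}$$
With probability at least $\frac12$, none of these three failures occurs. Assume this from now on.

**Step 4: interaction within a class.** Fix $J$ and restrict all matrices to its blocks. Let $t=\operatorname{diag}(t_j)$ and $X^\circ=\operatorname{diag}(X_j^\circ)$. Let $O$ be $M^D$ with its diagonal blocks set to zero. The definition of $X_j^\circ$ gives
$$X^\circ(I-M^DX^\circ)^{-1}=t(I-Ot)^{-1}.$$
Hence, by (8),
$$\mathcal T(D+X^\circ)-\mathcal T(D)=Y_J+L^D\,tOt\,(I-Ot)^{-1}R^D.$$
The row sums of $[\|O_{ij}t_j\|_\infty]$ are at most $C\mu\theta\le\frac12$. So each block of $(I-Ot)^{-1}R^D$ has $\mathcal H_\infty$-norm at most $4b_0$. The last term above therefore has norm at most
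$$Ca_0b_0\,\mu\theta_q^2\sum_{i,j\in J,\ i\ne j}K_{ij}.$$
By (9), adding the $e_j$ contributes at most $4a_0b_0|J|\eta_q/k$. Summing over the classes gives
$$\Big\|\Xi-\sum_JY_J\Big\|_\infty\le Ca_0b_0(\mu\theta_q^2\kappa+\eta_q).\tag{14}$$
Together, (13) and (14) prove the bound in property 4 on the grid.

**Step 5: frequencies off the grid.** Fix $\omega$, let $\omega'\in\Omega$ be an endpoint of its grid interval, and write $[G]=\|G(i\omega)-G(i\omega')\|$. Let $L^0,M^0,R^0$ be the maps at the start of the sweep. By (7),
$$[L^0]\le\frac{a_0}k,\quad[R^0]\le\frac{b_0}k,\quad[M^0]\le\frac\mu k,\quad[t_j]\le\frac{\eta_q}k.$$
Also $[e_j]\le2\eta_q/k$. Lemma 3 gives $\|M^0\|_\infty\le2\mu$, $\|L^0\|_\infty\le2a_0\sqrt k$ and $\|R^0\|_\infty\le2b_0\sqrt k$.

Let $X=\operatorname{diag}(X_1,\dots,X_k)$. When subsystem $j$ is reached, $M^D=(I-M^0X^<)^{-1}M^0$, where $X^<$ retains only the blocks of earlier classes. All inverses here and in $X_j^\circ$ have norm at most $2$. The resolvent identity therefore gives
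$$[M^D]\le C\big(\mu/k+\mu^2[X]\big),\qquad[X_j^\circ]\le C\big([t_j]+\theta_q^2[M^D]\big).$$
Taking the maximum over $j$, we find $[X]\le C\theta_q/k+C(\mu\theta)^2[X]$. Hence $[X]\le C\theta_q/k$ for small $c$.

Finally, $\Xi=L^0X(I-M^0X)^{-1}R^0$, so
$$[\Xi]\le Ca_0b_0\Big(\frac{\theta_q}{\sqrt k}+k[X]+k\theta_q^2[M^0]\Big)\le Ca_0b_0\theta_q\le C\Gamma\theta_q.$$
This proves property 4 at every frequency. ∎

### 4.3. The error bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, and let $\eta>0$ satisfy $\mu\delta\le c$, with $\theta$ and $\delta$ as in (3). For every partition into $\chi$ classes with crosstalk $\kappa$, there are $\hat\Sigma^j\in\mathcal{RH}_\infty$ such that $\mathcal F_l(S,\hat\Sigma_B)$ is well-posed and internally stable,*
$$\sum_jr_j\le200N,\qquad\max_j\|\hat\Sigma^j-\Sigma^j\|_\infty\le C\theta,\tag{15}$$
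*and*
$$\|\Lambda_C\|_\infty\le Cab\,\theta\,\big(\sqrt\chi+\mu\theta\kappa\big).\tag{16}$$
*For the partition into singletons, (16) can be replaced by*
$$\|\Lambda_C\|_\infty\le Ca_0b_0\,\theta\sqrt k.\tag{17}$$

*Proof.* Run Algorithm 1. Let $\rho_j\le\nu_j$ be the order chosen in its first step, and let $G_j$ be the error of that approximation. Optimal Hankel-norm approximation [18] gives $\sigma_1(G_j)=\sigma_{\rho_j+1}(\Sigma^j)\le\eta$. The Hankel operators of $G_j$ and $\Sigma^j$ differ by rank at most $\rho_j$, so $\sigma_{i+\rho_j}(G_j)\le\sigma_i(\Sigma^j)$. Therefore
$$\tau(G_j)\le2\rho_j\eta+\sum_{i>\rho_j}\sigma_i(\Sigma^j)\le2\eta\nu_j.$$
Initially, then, $u_j\le12\eta\nu_j\le12\delta$, $\|D_j\|_*\le C\delta$ and $\|D_j\|_\infty\le\eta/k$. By (9), the initial closed-loop error is at most $4a_0b_0\eta$.

Since $\sum_q\delta_q\le2\delta$, property 3 of Lemma 4 keeps $\|D_j\|_*\le C\delta\le1/(4\mu)$ for small $c$. Together with property 2, this shows that the lemma applies to every sweep.

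At the start of sweep $q$ we have $\sum_ju_j\le12\cdot4^{-q}\eta N$. That sweep thus retains at most $48\cdot2^{-q}N$ atoms. Each atom has order at most two, so $\sum_jr_j\le N+192N$.

At termination, $\sum_ju_j\le\eta$. Discarding the $U_j$ leaves $D$ admissible, so the final interconnection is well-posed and internally stable. It changes each subsystem by at most $\eta$ and, by (9), the interconnection by at most $4a_0b_0\eta$. Summing properties 3 and 4 over the sweeps, with $\sum_q\theta_q\le2\theta$, gives the remaining bounds. For singletons, $\kappa=0$. ∎

**Remark 2.** Stable weights on $\Lambda_C$, as used in [1], can be absorbed into $S$. Different thresholds for different subsystems are obtained by rescaling the $\Sigma^j$ and absorbing the inverse factors into $S$.

## 5. Dependence on the number of subsystems

In this section we take $a_0=a$ and $b_0=b$. Then $\ell=m+\log(k+N+2)$, which does not involve the orders of the original models.

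### 5.1. General interconnections

Few classes make the first term of (16) small, and many classes make the second term small.

**Theorem 2.** *Let Assumption 1 hold and let $\mu\delta\le c$. There are reduced subsystems that preserve internal stability, satisfy (15), and give*
$$\|\Lambda_C\|_\infty\le Cab\,\theta\big(1+(\mu\theta k)^{1/3}\big)\le2Cab\,\ell^{3/2}k^{1/3}\eta.$$

*Proof.* Assign each subsystem independently and uniformly to one of $\chi=\lceil(\mu\theta k)^{2/3}\rceil$ classes. The entries of $K$ sum to at most $k$, so $\mathbb E\kappa\le k/\chi$. For a partition with $\kappa\le k/\chi$, we have $\sqrt\chi+\mu\theta\kappa\le1+2(\mu\theta k)^{1/3}$. Apply (16), and use $\mu\theta\le1$ for the second inequality. ∎

### 5.2. Local interconnections

For local networks, the constants of Definition 1 can be bounded using only the components and one closed-loop gain.

**Assumption 2.** The subsystems are the vertices of a connected graph in which every ball of radius $x$ has at most $\beta(1+x)^\alpha$ vertices. The blocks of $S_{22}$ satisfy $S_{22}^{ij}=0$ if $\operatorname{dist}(i,j)>1$, and
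$$\|S_{22}^{ij}\|_*\le\beta,\qquad\|\Sigma^j\|_*\le\beta,\qquad\|(I-S_{22}\Sigma_B)^{-1}\|_\infty\le\beta.$$
The blocks of $S_{12}$ and $S_{21}$ satisfy $\|S_{12}^j\|_*\le s_z$ and $\|S_{21}^j\|_*\le s_w$.

The external input may act on every subsystem, and the external output may depend on every subsystem.

**Theorem 3.** *Under Assumptions 1 and 2, there are $c',C'>0$, depending only on $\alpha$ and $\beta$, with the following property. If $\delta\le c'$, there are reduced subsystems that preserve internal stability, satisfy (15), and give*
$$\|\Lambda_C\|_\infty\le C's_zs_w\,\ell^{(3+\alpha)/2}\,\eta.$$

*Proof.* Let $A=S_{22}\Sigma_B$ and $Q=(I-A)^{-1}$. We first use the Combes–Thomas argument [19]. Fix $j$ and put $W=\operatorname{diag}_i\big(e^{\varrho\operatorname{dist}(i,j)}I\big)$. The Schur test gives
$$\|WAW^{-1}-A\|_\infty\le(e^\varrho-1)2^\alpha\beta^3\le1/(2\beta)$$
for a small $\varrho=\varrho(\alpha,\beta)>0$. Hence $\|WQW^{-1}\|_\infty\le2\beta$, so that $\|Q_{ij}\|_\infty\le2\beta e^{-\varrho\operatorname{dist}(i,j)}$.

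Inverting the triangular operator (2) of $I-A$ gives $H_Q=T_Q^+H_AT_Q^-$. Using polynomial growth, we obtain
$$\tau(Q_{ij})\le\sum_{p,p'}\|Q_{ip}\|_\infty\,\tau(A_{pp'})\,\|Q_{p'j}\|_\infty\le C'e^{-\varrho\operatorname{dist}(i,j)/2}.$$
Since $M=QS_{22}$, the numbers $\|M_{ij}\|_*$ obey a bound of the same form. From $R=QS_{21}$ and $L=S_{12}(I+\Sigma_BM)$, we may take $a=C's_z$ and $b=C's_w$.

Choose $\mu=\mu(\alpha,\beta)$ to bound the row and column sums of $\|M_{ij}\|_*e^{\varrho\operatorname{dist}(i,j)/4}$. The triangle inequality for the distance then gives
$$\sum_jK_{ij}e^{\varrho\operatorname{dist}(i,j)/4}\le1.$$
Colour the vertices greedily so that distinct vertices of the same colour are at distance greater than $4\varrho^{-1}\log k$. This uses $\chi\le C'\ell^\alpha$ colours and gives $\kappa\le1$. Apply Theorem 1 with $c'=c/\mu$. ∎

## 6. Examples and lower bounds

Let $\zeta=(1-s)/(1+s)$ and consider the identical scalar subsystems
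$$\Sigma^j=\sigma\zeta^n,\qquad j=1,\dots,k.$$
Each has $n$ Hankel singular values equal to $\sigma$. Call a reduction *substantial* if all $\hat\Sigma^j\in\mathcal{RH}_\infty$ and $\sum_jr_j\le kn/4$. The choice $\eta=800\sigma$ in Theorem 1 gives a substantial reduction whenever that theorem applies. Below, $S_{11}=0$ and $\mathbf 1$ is the all-ones vector.

**Theorem 4.** *The following statements hold for these subsystems.*

**(a) Separate budgets.** *Let $S_{12}=\mathbf 1^\top$, $S_{21}=\mathbf 1$ and $S_{22}=0$. Every modular specification that admits a substantial reduction has tolerance $\gamma\ge k\sigma/140$.*

**(b) High-order transmission.** *Let $S_{12}=[\zeta^d,\zeta^{2d},\dots,\zeta^{kd}]$, $S_{21}=\mathbf 1$ and $S_{22}=0$, with $d\ge Ck^3n^2$. Every substantial reduction has $\|\Lambda_C\|_\infty\ge\sigma\sqrt k/14$.*

**(c) High-order feedback.** *Let $n=1$, $\sigma\le\frac12$ and $d\ge Ck/\sigma^2$. With $f=(1+\sigma\zeta^{d+1})^{-1}$, let $S_{12}=f\mathbf 1^\top$, $S_{21}=f\mathbf 1$ and $S_{22}=\zeta^dfI$. Every substantial reduction with all $\|\hat\Sigma^j-\Sigma^j\|_\infty\le\frac12$ has $\|\Lambda_C\|_\infty\ge k\sigma^2/40$.*

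*Proof.* Regard all transfer functions as functions of $\zeta$ on the closed unit disc, which preserves their orders. Put $\Delta_j=\hat\Sigma^j-\Sigma^j$.

The function $\operatorname{Re}\hat\Sigma^j(e^{i\vartheta})$ either vanishes identically or has at most $2r_j$ zeros. It therefore keeps its sign on at least $n-2r_j$ of the $n$ periods of $\cos n\vartheta$. On a third of each such period, $|\Delta_j|\ge\sigma/2$.

In a substantial reduction, the number of indices with $|\Delta_j|\ge\sigma/2$ thus has mean at least $k/6$ over the circle. This number never exceeds $k$. Hence it is at least $k/12$ on a set $\mathbb A$ of normalized measure at least $1/12$.

(a) At a point of $\mathbb A$, at least $k/48$ of the errors of modulus at least $\sigma/2$ lie in one quadrant. Reduce only those subsystems and leave the others unchanged. The specification must cover this choice, so
$$\gamma\ge\frac k{48}\cdot\frac\sigma{2\sqrt2}\ge\frac{k\sigma}{140}.$$

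(b) The $\Delta_j$ that do not vanish identically have at most $3kn$ finite zeros and poles in total. The points of the circle within distance $1/(40kn)$ of one of them form a set of normalized measure at most $3/80<1/12$. Choose $\zeta_0\in\mathbb A$ outside this set, and put $v=(\Delta_j(\zeta_0))_j$.

Consider the arc of length $2\pi/d$ centred at $\zeta_0$. Factoring $\Delta_j$ into its zeros and poles shows that, on this arc,
$$|\Delta_j(\zeta)-v_j|\le C\frac{k^2n^2}d|v_j|\le\frac{|v_j|}{2\sqrt k}.$$
Thus $\Lambda_C=\sum_j\zeta^{jd}\Delta_j$ differs from $\sum_j\zeta^{jd}v_j$ by at most $\|v\|/2$ there. The functions $\zeta^{jd}$ are orthonormal on the arc, so the latter sum has root mean square $\|v\|$. It follows that
$$\|\Lambda_C\|_\infty\ge\frac{\|v\|}2\ge\frac\sigma4\sqrt{\frac k{12}}\ge\frac{\sigma\sqrt k}{14}.$$

(c) Here $I-S_{22}\Sigma_B=fI$, so $L_j=R_j=1$ and $M=\zeta^dI$. Consequently $\Lambda_C=\sum_j\Delta_j/(1-\zeta^d\Delta_j)$, and
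$$\zeta^{-d}\Lambda_C=\zeta^{-d}\sum_j\Delta_j+\sum_j\frac{\Delta_j^2}{1-\zeta^d\Delta_j}.$$
Take the Poisson integral at a point $x\in\{0,\frac12\}$. The left side contributes at most $\|\Lambda_C\|_\infty$ in modulus.

By Lemma 1, $\sum_j\operatorname{var}(\Delta_j)\le C\sum_j(1+r_j)\le Ck$. Integration by parts therefore bounds the contribution of the first term on the right by $Ck/d$. The second term is analytic, and each $\Delta_j(x)$ is real. Its contribution is thus at least $\frac23\sum_j\Delta_j(x)^2$.

At least $3k/4$ of the reduced subsystems are constant. For these, $\Delta_j(0)-\Delta_j(\frac12)=\sigma/2$, so $\Delta_j(0)^2+\Delta_j(\frac12)^2\ge\sigma^2/8$. For one of the two points $x$ we obtain
$$\|\Lambda_C\|_\infty\ge\frac{k\sigma^2}{32}-\frac{Ck}d\ge\frac{k\sigma^2}{40}.\qquad∎$$

In example (a), $M=0$ and $a=b=1$, so $\mu$ may be arbitrarily small and a single class suffices. Theorem 1 gives a substantial reduction with error $C\sigma\log^{3/2}(2kn)$. The gap can also be expressed in orders. For the tolerance $k\sigma/150$, every modular specification needs more than $kn/4$ states, whereas Theorem 1 needs at most $Cn\log^{3/2}(2kn)$.

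In example (b), $a_0=b_0=1$, while $a$ is large. For $d=\lceil Ck^3n^2\rceil$, bound (17) gives the error $C\sigma\sqrt k\log^{3/2}(2kn)$. Thus (17) is sharp up to logarithms, and $ab$ cannot be replaced by $a_0b_0$ in (16).

In example (c), $a=b=\|M\|_\infty=1$, and only $\tau(M_{jj})$ is large. If $\mu$ could be measured by $\mathcal H_\infty$-norms alone, Theorem 1 would give a bounded error for $\sigma$ a small multiple of $\log^{-3/2}k$. The actual error is then at least of order $k/\log^3k$. So the requirement that the feedback of the environments can be abstracted cannot be dropped.

**Remark 3.** Up to logarithms, the bound of Theorem 3 cannot be improved even by giving up the structure. Connect the subsystems $2\sigma\omega_j/(s+\omega_j)$, with $\omega_j=100^j$, in parallel. The sum has a realization whose two Gramians both equal $[2\sigma\sqrt{\omega_i\omega_j}/(\omega_i+\omega_j)]$. By diagonal dominance, all $k$ Hankel singular values exceed $\sigma/2$. Every stable model of order $200N=k/4$ therefore has error at least $\sigma/2=\eta/1600$.

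## 7. Conclusions

The linear growth of existing error guarantees with the number of subsystems comes from certifying the subsystems separately. Under a small-gain condition, and with bounded Hankel nuclear norms of the closed-loop maps, the same interconnection admits locally accurate reduced subsystems whose errors accumulate at most like $k^{1/3}$, up to logarithms. On local networks with uniformly bounded data, they accumulate polylogarithmically. The lower bounds show that low-order abstractions of the environments are needed for this. Their role therefore goes beyond saving computation.

These are existence results with large constants, and they matter for large $k$. The gain in order is greatest when the Hankel singular values decay slowly. We make no claim about running time, and the construction need not preserve passivity or second-order form. It remains open whether the polylogarithmic bound holds under the assumptions of Theorem 2 alone.
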